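\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sup}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{A characterization of Dempster's sampling mechanism\\ for Categorical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dempster--Shafer (DS) inference for a Categorical distribution depends on the mechanism assumed to generate the observations, and not only on the likelihood. We show that three requirements remove almost all of this freedom: feasible sets are convex, the labels of the categories do not matter, and the counts are sufficient. For $K\geq4$ categories, and among mechanisms that generate each observation from its own independent auxiliary variable, those that meet the requirements form an explicit family indexed by one number $a\in[0,1/K]$. The value $a=0$ gives Dempster's simplex mechanism of 1966, equivalently the Gumbel-max trick. It is the only member that extends to arbitrarily many categories. No smoothness is assumed, and the auxiliary variable is arbitrary. None of the three requirements can be dropped, and the classification fails for $K=3$. The proof rests on a rigidity property of three families of non-crossing segments in a triangle.
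\end{abstract}

\section{Introduction}

Suppose that $N$ independent observations fall into $K$ unordered categories with unknown probabilities $\theta$. In the Dempster--Shafer (DS) approach, each observation is written as a function of $\theta$ and of an auxiliary variable with known law. Inverting these equations gives a random set of feasible values of $\theta$, from which one reads probabilities ``for'', ``against'' and ``don't know'' about any assertion \citep{dempster2008}. No prior is needed. However, many sampling mechanisms produce the same Categorical distribution, and they lead to different inferences. The choice of a prior thus seems to have been exchanged for another arbitrary choice. This difficulty is an old one \citep{shafer1982}, and it is shared by generalized fiducial inference \citep{hannig2016}.

\citet{dempster1966} proposed a mechanism based on uniform points in the simplex, in order to treat the categories symmetrically. Its feasible sets are the random polytopes of \citet{dempster1972}. \citet{jacob2021} made inference with these polytopes practical by means of a Gibbs sampler. They also illustrated the effect of changing the mechanism, and observed that Dempster's is the Gumbel-max trick. In the discussion of their article, \citet[Question 3]{diaconis2021} asked whether the uniform law on the simplex is essential or could be varied, and \citet{williams2021} noted how closely the algorithm is tied to this geometry. \citet{lawrence2024} attribute some unwelcome features of the inference to the same choice. Symmetry alone cannot justify it, since any mechanism becomes symmetric after a random relabeling.

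The present article determines what the alternatives are when two further requirements are imposed. The first is that feasible sets be convex, as the random intervals of Binomial inference are. The second is sufficiency: an analyst who is told the counts should reach the same conclusions as one who is told the whole sequence. For $K\geq4$, Theorem~\ref{thm:main} lists all symmetric mechanisms with these properties that generate the observations independently. Each one runs Dempster's mechanism above a ``floor'' $a\in[0,1/K]$. The floor is unchanged when a category of probability zero is deleted. A rule that applies consistently to any number of categories therefore has $a=0$, and is Dempster's (Corollary~\ref{cor:unique}).

The closest earlier characterization known to us is that of \citet{yellott1977}. With three or more alternatives, and among random utility models with independent and identically distributed additive noise, only Gumbel noise yields Luce's choice probabilities. Here we assume no utilities and no product structure for the noise. Moreover, other noise laws do give valid symmetric mechanisms in our setting (Section~\ref{sec:examples}). In causal inference, \citet{oberst2019} motivate the Gumbel-max mechanism by a stability property, and \citet{lorberbom2021} construct alternatives. \citet{walley1987} characterizes representations of statistical evidence on finite parameter spaces that are compatible with Dempster's rule, which is a different question from the choice of a structural equation.

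Section~\ref{sec:setup} gives the setup and the main result. Section~\ref{sec:triangle} studies a mechanism on a triangular face of the simplex. Section~\ref{sec:fourth} brings in a fourth category and completes the proof. Section~\ref{sec:examples} treats the deletion of categories and the role of each assumption, and Section~\ref{sec:discussion} concludes.

\section{Inference in Categorical distributions}\label{sec:setup}

Write $[K]=\{1,\ldots,K\}$ and $\Delta=\{\theta\in\mathbb{R}_+^K:\sum_k\theta_k=1\}$, with vertices $V_1,\ldots,V_K$. For $I\subset[K]$, the \emph{face} $I$ is the convex hull of $(V_k)_{k\in I}$. A permutation $\sigma$ of $[K]$ acts linearly on $\Delta$ by $V_k\mapsto V_{\sigma(k)}$. A data set $\bx\in[K]^N$ has counts $N_1,\ldots,N_K$, and there are $M(\bx)=N!/\prod_kN_k!$ sequences with these counts.

\subsection{Sampling mechanisms and feasible sets}

A structural equation enters DS inference only through the sets of parameters that produce each outcome. We therefore define a \emph{mechanism} as the law of a random $K$-tuple $A=(A_1,\ldots,A_K)$ of closed sets, called \emph{cells}, that cover $\Delta$ and satisfy
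\begin{equation}\label{eq:mech}
\P(\theta\in A_k)=\theta_k\qquad\text{for all }\theta\in\Delta,\ k\in[K].
\end{equation}
A fixed $\theta$ lies almost surely in exactly one cell, whose index is the observation. Dempster's mechanism is
\[
A_k=\{\theta\in\Delta:\ \theta_k/E_k\geq\theta_\ell/E_\ell\ \text{ for all }\ell\},
\]
where $E_1,\ldots,E_K$ are independent Exponential(1) variables. Normalizing $(E_k)$ gives his uniform point of $\Delta$.

Call a realization of $A$ \emph{regular} if each rational point $\theta\in\Delta$ lies in exactly one cell $A_k$, and $\theta_k>0$ for that cell. Realizations are almost surely regular. As cells are closed, each face $I$ is then covered by $(A_k)_{k\in I}$. The traces of these cells on the face form a mechanism with $|I|$ categories, the \emph{restriction} to $I$.

Let $A^1,\ldots,A^N$ be independent copies of $A$. The feasible sets given the sequence $\bx$, and given its counts only, are respectively
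\[
\F_\bx=\bigcap_{n\in[N]}A^n_{x_n},\qquad \G_\bx=\bigcup_{\bx'}\F_{\bx'},
\]
where $\bx'$ ranges over the $M(\bx)$ rearrangements of $\bx$. DS inference is the law of the feasible set conditional on its being non-empty. The probability ``for'' an assertion $\Sigma\subset\Delta$ is the probability, under that law, that the set is contained in $\Sigma$.

\subsection{Three requirements}

We say that a mechanism is
\begin{itemize}
\item \emph{convex} if its cells, and hence all the sets $\F_\bx$, are almost surely convex;
\item \emph{symmetric} if $\sigma(A_k)$ has the law of $A_{\sigma(k)}$ for all $k$ and $\sigma$, so that relabeling the data simply relabels the inference;
\item \emph{sufficient} if, for every data set $\bx$, the sets $\F_\bx$ and $\G_\bx$, each conditioned to be non-empty, have the same law.
\end{itemize}
The next result makes sufficiency concrete. Its first part uses a standard topological argument from fair division \citep[compare][]{gale1984}.

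\begin{prop}\label{prop:suff}
For any mechanism and any $\bx$, the set $\G_\bx$ is almost surely non-empty, and $\P(\F_\bx\neq\emptyset)\geq1/M(\bx)$. The following are equivalent:
\begin{enumerate}
\item[(i)] conditional on being non-empty, $\F_\bx$ has the law of $\G_\bx$;
\item[(ii)] $\P(\F_\bx\neq\emptyset)=1/M(\bx)$;
\item[(iii)] almost surely, exactly one rearrangement $\bx'$ of $\bx$ has $\F_{\bx'}\neq\emptyset$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $A^1,\ldots,A^N$ be regular and let $\varepsilon>0$. Define $\varphi^n:\Delta\to\Delta$ by
\[
\varphi^n_k(\theta)\propto\theta_k\,(\varepsilon-\mathrm{dist}(\theta,A^n_k))_+ .
\]
The normalizing sum is positive by regularity. The map $N^{-1}\sum_n\varphi^n$ is continuous and sends each face into itself, so it is onto. In particular it takes the value $(N_k/N)_{k\in[K]}$. Letting $\varepsilon\to0$ along a subsequence, we obtain a point $\theta$ and a non-negative $N\times K$ matrix with row sums $1$ and column sums $N_k$, supported on $\{(n,k):\theta\in A^n_k\}$. Transportation polytopes with integer margins have integer vertices, so there is such a matrix with entries in $\{0,1\}$. Thus $\theta\in\G_\bx$.

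The number of rearrangements with a non-empty feasible set is therefore at least one, and its mean is $M(\bx)\P(\F_\bx\neq\emptyset)$. This gives the inequality and the equivalence of (ii) and (iii). The copies $A^n$ are exchangeable, so (iii) implies (i). Finally $\P(\theta\in\F_\bx)=\prod_k\theta_k^{N_k}$ and $\P(\theta\in\G_\bx)=M(\bx)\prod_k\theta_k^{N_k}$, so (i) implies (ii).
\end{proof}

\subsection{Floor mechanisms and the main result}

Fix $a\in[0,1/K]$. Draw independently an index $J\in\{0,1,\ldots,K\}$ with $\P(J=k)=a$ for each $k\in[K]$, a variable $S$ uniform on $(0,a)$, and Exponential(1) variables $E_1,\ldots,E_K$. The \emph{floor mechanism} $\mathcal{M}_a$ has cells
\begin{equation}\label{eq:floor}
\begin{split}
A_J&=\{\theta:\ \theta_J\geq S\},\\
A_k&=\Big\{\theta:\ \theta_J\leq S,\quad \frac{\theta_k-a}{E_k}\geq\frac{\theta_\ell-a}{E_\ell}\ \text{ for all }\ell\in[K]\setminus\{J\}\Big\},\qquad k\neq J.
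\end{split}
\end{equation}
When $J=0$, the first line and the constraint $\theta_J\leq S$ are omitted, and $S$ plays no role. In words, a proposed category $J$ is accepted if $\theta_J\geq S$. Failing that, the Gumbel-max trick is applied to the excess $(\theta-a)_+$. This is the familiar accept-or-resample construction of a maximal coupling, used for instance in speculative sampling \citep{leviathan2023}. Dempster's mechanism is $\mathcal{M}_0$.

\begin{thm}\label{thm:main}
Let $K\geq4$. For a convex and symmetric mechanism, the following are equivalent:
\begin{enumerate}
\item[(a)] the mechanism is sufficient;
\item[(b)] for the single data set $\bx=(1,2,3)$, $\P(\F_\bx\neq\emptyset)=1/6$;
\item[(c)] the mechanism is $\mathcal{M}_a$ for some $a\in[0,1/K]$.
\end{enumerate}
\end{thm}

Proposition~\ref{prop:suff} shows that (a) implies (b). The next result shows that (c) implies (a), and reduces the remaining implication to a statement about the shape of the cells.

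\begin{prop}\label{prop:floor}
For $a\in[0,1/K]$, $\mathcal{M}_a$ is a convex, symmetric and sufficient mechanism. It is the only mechanism whose cells almost surely have the form \eqref{eq:floor} for some random $J$, $S\in(0,a)$ and positive $(E_k)_{k\neq J}$.
\end{prop}

\begin{proof}
Convexity and symmetry are clear. Given $\theta$, category $k$ is proposed and accepted with probability $\min(\theta_k,a)$. No proposal is accepted with probability $R=\sum_\ell(\theta_\ell-a)_+$. A rejected category has $\theta_J<a$, so when $R>0$ the second stage returns $k$ with probability $(\theta_k-a)_+/R$. Ties have probability zero, and \eqref{eq:mech} follows.

For sufficiency, note first that $\theta\in A_k$ with $k\neq J$ implies $\theta_k>a$, because $\sum_{\ell\neq J}(\theta_\ell-a)>0$. Suppose that two distinct rearrangements are feasible, at $\theta$ and $\theta'$. Then there are distinct categories $k_1,\ldots,k_L$, with $L\geq2$ and indices taken cyclically, and distinct copies, which we renumber $1,\ldots,L$, such that $\theta\in A^i_{k_i}$ and $\theta'\in A^i_{k_{i+1}}$.

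If $J^i=k_i$ for some $i$, then $\theta'_{k_i}\leq S^i\leq\theta_{k_i}$. Since $\theta'\in A^{i-1}_{k_i}$ and $\theta'_{k_i}<a$, we also have $J^{i-1}=k_i$, whence $\theta_{k_i}\leq S^{i-1}\leq\theta'_{k_i}$. So $S^i=S^{i-1}$, a null event. The case $J^i=k_{i+1}$ is the same with $\theta$ and $\theta'$ exchanged. In the remaining case all the $\theta_{k_i}$ and $\theta'_{k_i}$ exceed $a$, and
\[
\frac{\theta_{k_{i+1}}-a}{\theta_{k_i}-a}\leq\frac{E^i_{k_{i+1}}}{E^i_{k_i}}\leq\frac{\theta'_{k_{i+1}}-a}{\theta'_{k_i}-a}.
\]
The product over $i$ of the middle terms must equal one, again a null event. Proposition~\ref{prop:suff} gives sufficiency.

Now consider any mechanism with cells of the form \eqref{eq:floor}. Applying \eqref{eq:mech} at a point with $\theta_j=s<a$ gives $\P(J=j,S\leq s)=s$, so $\P(J=0)=1-Ka$. If $a<1/K$, applying it at points with all coordinates above $a$ gives
\[
\P(J=0,\ E_\ell/E_k\geq y_\ell/y_k\text{ for all }\ell)=(1-Ka)\,y_k
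\]
for every positive probability vector $y$. This determines the law of the ratios of $(E_k)$ on $\{J=0\}$, which is that of Exponential variables. Next take $\theta_j=s<a$ and $\theta_k-a=(1-s-(K-1)a)y_k$ for $k\neq j$, where $y$ is a positive probability vector on $[K]\setminus\{j\}$. Subtracting the contributions of $\{J=k\}$ and $\{J=0\}$ from \eqref{eq:mech} leaves
\[
\P(J=j,\ S\geq s,\ E_\ell/E_k\geq y_\ell/y_k\text{ for all }\ell\neq j)=(a-s)\,y_k .
\]
These identities determine the law of $A$.
\end{proof}

\section{Geometry of a triangular face}\label{sec:triangle}

\subsection{Strategy}

In this section and the next, $K\geq4$ and the mechanism is convex, symmetric and satisfies (b). We may assume that it is \emph{exchangeable}, meaning that $(\sigma(A_{\sigma^{-1}(k)}))_{k\in[K]}$ has the law of $A$ for every $\sigma$. Indeed, applying an independent uniform $\sigma$ preserves the law of each cell, and hence (b). If the cells so obtained almost surely have the form \eqref{eq:floor}, then so do the original ones, and Proposition~\ref{prop:floor} applies.

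On a triangular face, the three cells are separated by three segments. Condition (b) prevents segments of the same type from crossing, even when they come from different realizations. Equation \eqref{eq:mech} ties their directions to a single vector field. We show that this field is affine on a central triangle, which leaves two parameters $a$ and $\lambda$. Section~\ref{sec:fourth} determines $\lambda$.

\subsection{Centers and legs}

Consider a regular realization with convex cells. Each $A_k$ contains a neighborhood of $V_k$ in $\Delta$. Within any face $I$, the traces of $(A_k)_{k\in I}$ are therefore convex bodies, and their interiors are disjoint. On the edge $\{k,\ell\}$, the cells $A_k$ and $A_\ell$ meet at a single point $b_{k\ell}$. Let $t_{k\ell}\in(0,1)$ be its $k$-th coordinate. Then $t_{\ell k}=1-t_{k\ell}$, and $t_{k\ell}$ is uniform on $(0,1)$ by \eqref{eq:mech}.

In a face $\{k,\ell,m\}$, the three cells have a common point $c$ by the Knaster--Kuratowski--Mazurkiewicz lemma. It is unique, since three planar convex bodies with disjoint interiors cannot share a segment. We call $c$ the \emph{center} of the face. The six triangles with vertices $V_k,b_{k\ell},c$ tile the face, so each cell consists of the two triangles at its vertex. The open segment from $c$ to $b_{k\ell}$ is the \emph{leg of type $m$}. If $c_m=0$, then $c=b_{k\ell}$ and this leg is absent. Otherwise its \emph{slope} $p_{k\ell}=1-p_{\ell k}$ is defined by
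\begin{equation}\label{eq:slope}
t_{k\ell}=c_k+p_{k\ell}\,c_m .
\end{equation}
The leg lies on the line $\theta_k+p_{k\ell}\theta_m=t_{k\ell}$. Within the face, $A_k$ is defined by the inequalities $\theta_k+p_{k\ell}\theta_m\geq t_{k\ell}$ attached to those of its two legs that are present.

Let $T$ be the face $\{1,2,3\}$ and $T^\circ$ its relative interior. For the rest of this section, cells are restricted to $T$. Let $\Sup$ be the set of regular convex realizations that belong to the support of the law of $(A_1,A_2,A_3)$, for the Hausdorff metric. It has probability one. Two open segments \emph{cross} if they share a point and are not parallel. Crossing is preserved by small perturbations of the endpoints.

\begin{lem}\label{lem:legs}
For legs of realizations in $\Sup$:
\begin{enumerate}
\item[(i)] no two legs of the same type cross;
\item[(ii)] all slopes lie in $[0,1]$;
\item[(iii)] for all but countably many $t$, the legs of type $3$ with $t_{12}=t$ have a common slope $p_{12}=p(t)$.
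\end{enumerate}
\end{lem}

\begin{proof}
Given $\theta,\theta'\in T^\circ$, draw an arrow $k\to\ell$ between distinct labels if $\P(\theta\in A_k,\theta'\in A_\ell)>0$. This holds exactly when some realization in $\Sup$ has $\theta$ in the interior of $A_k$ and $\theta'$ in the interior of $A_\ell$. Indeed, fixed points are almost surely interior to their cells, and a convex set close enough to a convex body contains any given interior point of that body. In particular, arrows persist under small changes of $(\theta,\theta')$.

Every $z\in T^\circ$ has a neighborhood which, for each $m$, is contained in $A_m$ with positive probability. For $\theta,\theta'$ in this neighborhood the arrows form no directed cycle. A cycle $1\to2\to3\to1$ would make $(1,2,3)$ and $(2,3,1)$ simultaneously feasible with positive probability. A cycle $1\to2\to1$ would do the same for $(1,2,3)$ and $(2,1,3)$. Both contradict (b), by Proposition~\ref{prop:suff}.

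If two legs of type $3$ cross at $z$, a suitable pair of opposite angles at $z$ provides $\theta,\theta'$ with $1\to2\to1$. This proves (i).

For (ii), take $\theta$ on a leg of type $3$ and $\theta'=\theta+h(-p_{12},-p_{21},1)$, with $h>0$ small. If $p_{12}<0$, then $\theta'_1>\theta_1$ and $\theta'_2<\theta_2$. By \eqref{eq:mech}, an arrow enters $1$ and an arrow leaves $2$, so there is a directed path from $2$ to $1$. Moving $\theta$ and $\theta'$ slightly to opposite sides of the leg adds the arrow $1\to2$ and creates a cycle. Thus $p_{12}\geq0$, and likewise $p_{21}\geq0$.

For (iii), fix $\eta>0$. Consider the values of $t$ with two legs that reach the height $\theta_3=\eta$ and whose slopes differ by at least $\eta$. At height $\eta/2$, such a pair bounds an interval of $\theta_1$ of length at least $\eta^2/2$. By (i), the intervals belonging to different $t$ have disjoint interiors. Hence there are finitely many such $t$.
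\end{proof}

By exchangeability, almost surely every leg present in any triangular face has $p_{k\ell}=p(t_{k\ell})$.

\subsection{A vector field}

For $\theta\in T^\circ$ and $w\in T$ with $w\neq V_m$, the \emph{$m$-ray} of $(\theta,w)$ is the open segment
\[
\{\theta+s(w-V_m):s>0\}\cap T^\circ .
\]
It ends on the edge $\theta_m=0$, and its direction encodes the ratio of the two coordinates of $w$ other than $w_m$. We normalize area on $T$ as $\Leb=d\theta_1d\theta_2$.

\begin{lem}\label{lem:field}
There is a measurable map $w:T^\circ\to T$ with the following properties. For almost every $\theta$, each ray of $(\theta,w(\theta))$ is contained in a leg of the same type of a realization in $\Sup$. The distributional divergence of $w$ is the law of the center $c$, restricted to $T^\circ$. Almost everywhere, $w$ commutes with permutations of the labels.
\end{lem}

\begin{proof}
For $\{k,\ell,m\}=\{1,2,3\}$, let $\mu_m$ be the measure $d\theta_m$ on the leg of type $m$, with $\mu_m=0$ if the leg is absent. Put $\xi_{k\ell}=\E[p_{k\ell}\mu_m]$, a non-negative measure by Lemma~\ref{lem:legs}. In the sense of distributions on $T^\circ$,
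\[
d\mathbf{1}_{A_1}=(p_{21}\,d\theta_1-p_{12}\,d\theta_2)\,\mu_3+(p_{31}\,d\theta_1-p_{13}\,d\theta_3)\,\mu_2 .
\]
Taking expectations and using \eqref{eq:mech},
\[
\Leb\,d\theta_1=(\xi_{21}+\xi_{31})\,d\theta_1-\xi_{12}\,d\theta_2-\xi_{13}\,d\theta_3 .
\]
Evaluation on the tangent vector $V_2-V_3$ gives $\xi_{12}=\xi_{13}$. In the same way, $\xi_{k\ell}=\xi_k$ does not depend on $\ell$. Evaluation on $V_1-V_2$ then gives $\xi_1+\xi_2+\xi_3=\Leb$. Let $w_k$ be the density of $\xi_k$. Equivariance follows from exchangeability.

We have $\E[\mu_3]=(w_1+w_2)\Leb$. Disintegrate the measure $\P(dA)\mu_3(d\theta)$ with respect to $\theta$. For almost every $\theta$ with $w(\theta)\neq V_3$, the conditional law is carried by realizations in $\Sup$ whose leg of type $3$ contains $\theta$, and the conditional mean of $p_{12}$ is $w_1/(w_1+w_2)$. By Lemma~\ref{lem:legs}(i), all these legs have the same slope. Their direction $(p_{12},p_{21},-1)$ is thus a positive multiple of $w(\theta)-V_3$. The other types are treated alike.

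Finally, let $f$ be smooth with compact support in $T^\circ$. Integrating along the leg gives $\int df(p_{12},p_{21},-1)\,d\mu_3=-f(c)$. In expectation, $\int df(w-V_3)\,d\Leb=-\E[f(c)]$, which is the claim about the divergence.
\end{proof}

For Dempster's mechanism, $w(\theta)=\theta$. In general we only know so far that $w$ is measurable, and we pass to its limit values. Fix a permutation-invariant set of full measure on which the almost-everywhere statements of Lemma~\ref{lem:field} hold. For $\theta\in T^\circ$, let $W(\theta)$ be the set of limits of $w(\theta^n)$ along sequences $\theta^n\to\theta$ in that set. Then $W(\theta)$ is non-empty and compact, and $W$ is equivariant and upper semicontinuous. From now on a \emph{ray} is a ray of a pair $(\theta,v)$ with $v\in W(\theta)$. Since crossing is an open condition,
\begin{equation}\label{eq:nocross}
\text{no $m$-ray crosses another $m$-ray, or a leg of type $m$ of a realization in }\Sup .
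\end{equation}

\subsection{Rigidity}

Let $U=\{\theta\in T^\circ:W(\theta)\subset T^\circ\}$, which is open. The $m$-rays from points of $U$ have directions in the open cone
\[
C_m=\Big\{\delta:\ \sum_k\delta_k=0,\ \ \delta_k>0\text{ for both }k\neq m\Big\}.
\]
The three sets $C_m\cup(-C_m)$ are pairwise disjoint.

\begin{prop}\label{prop:rigid}
On each connected component of $U$, $W(\theta)$ is a single point $w(\theta)=\lambda\theta+\gamma$, for a constant scalar $\lambda$ and a constant vector $\gamma$. Any $m$-ray, or leg of type $m$ from $\Sup$, that passes through $\theta\in U$ is parallel to $w(\theta)-V_m$.
\end{prop}

\begin{proof}
Call $\theta\in U$ \emph{singular} if $W(\theta)$ has more than one element. Let $I_m(\theta)$ be the smallest interval of the edge $\theta_m=0$ that contains the ends of the $m$-rays from $\theta$. Two coordinate ratios determine a point of $T^\circ$. So at a singular point at least two of the intervals $I_m(\theta)$ have non-empty interior.

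\emph{Singular points are countable.} Suppose that $\theta\neq\theta'$ in $U$, that the interiors of $I_m(\theta)$ and $I_m(\theta')$ meet, and that $\theta'_m\leq\theta_m$. Then $\theta'$ lies in the closed triangle with apex $\theta$ and base $I_m(\theta)$. Otherwise it would lie strictly on, say, the left of that triangle, and its rightmost $m$-ray would cross the leftmost $m$-ray of $\theta$. Hence $\theta'-\theta\in C_m$. By disjointness of the double cones, the interiors can meet for at most one type $m$. Assign to each singular point two types, and a rational point interior to each of the two corresponding intervals. This assignment is injective.

\emph{There are no singular points.} For $\theta\in U$ and $h$ slightly larger than $\theta_3$, the segment
\[
H_h=\{\theta'\in T:\ \theta'_3=h,\ \theta'_1\leq\theta_1,\ \theta'_2\leq\theta_2\}
\]
lies in $U$. The $3$-rays from its two endpoints have directions in $C_3$, so they pass strictly on opposite sides of $\theta$. Suppose that $I_3(\theta)$ has non-empty interior and that $H_h$ contains no singular point. The end of the $3$-ray then varies continuously along $H_h$, and by \eqref{eq:nocross} it sweeps all of $I_3(\theta)$. A ray from $H_h$ that ends in the interior of $I_3(\theta)$ must pass through $\theta$, again by \eqref{eq:nocross}. Two such rays cross at $\theta$, which is impossible. So every $H_h$ with $h$ close to $\theta_3$ contains a singular point, contradicting countability. The same argument applies to the other types. Thus $W=\{w\}$ on $U$, with $w$ continuous.

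\emph{Directions.} Let an $m$-ray, or a leg of type $m$, pass through $\theta\in U$ without being parallel to $w(\theta)-V_m$. By continuity, the $m$-ray from $\theta-\varepsilon(w(\theta)-V_m)$ crosses it for small $\varepsilon>0$. This proves the second assertion.

\emph{The map $w$ is locally Lipschitz.} Fix a compact disc in $U$. There is $\eta>0$ such that, for every $\theta$ in the disc, $\theta_3>\eta$ and the segment $H_{\theta_3+\eta}$ lies in $U$. By continuity, some $3$-ray from that segment passes through $\theta$, and it is parallel to $w(\theta)-V_3$. For nearby $\theta,\theta'$, the difference between the first coordinates of these two rays is an affine function of the height. It is $O(|\theta-\theta'|)$ at height $\theta_3$, and it does not change sign within distance $\eta/2$ of that height. The slopes therefore differ by $O(|\theta-\theta'|/\eta)$. So $w_1/(w_1+w_2)$ is locally Lipschitz. The same holds for the other pairs, and hence for $w$.

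\emph{The map $w$ is affine.} As $\theta$ moves within $U$ along an $m$-ray, $w$ stays on a fixed line through $V_m$. At a point of differentiability, the three vectors $w-V_m$ are thus eigenvectors of the derivative of $w$. They are pairwise independent in a plane, so the derivative is a multiple of the identity. In coordinates $(\theta_1,\theta_2)$ this gives, almost everywhere,
\[
\partial_2w_1=\partial_1w_2=0,\qquad\partial_1w_1=\partial_2w_2 .
\]
On a small rectangle, $w_1$ depends only on $\theta_1$ and $w_2$ only on $\theta_2$, so their common derivative is constant. Connectedness completes the proof.
\end{proof}

No vector of $C_m$ has a zero coordinate. Therefore
\begin{equation}\label{eq:parallel}
\text{a ray parallel to a side of $T$ does not meet $U$.}
\end{equation}

\subsection{Cut levels and the central triangle}

Call $s\in(0,1)$ a \emph{cut level} if the events $\{t_{12}<s\}$ and $\{t_{13}<s\}$ coincide almost surely.

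\begin{lem}\label{lem:cut}
Let $z\in T^\circ$. If $W(z)$ contains points $v,v'$, possibly equal, with $v_1=v'_1=0$, $v_2>0$ and $v'_3>0$, then $z_1$ is a cut level. Any cut level $s\leq1/2$ satisfies $s\leq1/K$.
\end{lem}

\begin{proof}
The $3$-ray of $(z,v)$ runs from $z$ to $z'=(z_1,1-z_1,0)$, with $\theta_1$ constant and $\theta_2$ increasing. Take a realization in $\Sup$ with $z$ interior to $A_1$. The inequality $\theta_1+p_{13}\theta_2>t_{13}$, if present, persists along the ray because $p_{13}\geq0$. So the ray can leave $A_1$ only by crossing the leg of type $3$, which \eqref{eq:nocross} forbids. Thus $z\in A_1$ implies $z'\in A_1$, almost surely. Both events have probability $z_1$, so $\{z\in A_1\}=\{t_{12}<z_1\}$ almost surely. The $2$-ray of $(z,v')$ gives the same identity with $t_{13}$.

If $s$ is a cut level, exchangeability shows that each of the $K$ events $\{t_{k\ell}<s\text{ for all }\ell\neq k\}$ has probability $s$. They are disjoint when $s\leq1/2$, since $t_{k\ell}+t_{\ell k}=1$.
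\end{proof}

Let $o=(1/3,1/3,1/3)$.

\begin{prop}\label{prop:central}
There are $a\in[0,1/K]$ and $\lambda\in[0,1/(1-3a)]$ such that the triangle $D=\{\theta\in T:\theta_1,\theta_2,\theta_3>a\}$ is contained in $U$, and
\begin{equation}\label{eq:central}
w(\theta)=o+\lambda(\theta-o)\ \text{ on }D,\qquad\P(c\in D)=\lambda(1-3a)^2 .
\end{equation}
If $a>0$, then $a$ is a cut level.
\end{prop}

\begin{proof}
The set $W(o)$ is invariant under permutations. If it contained a point with a zero coordinate, Lemma~\ref{lem:cut} would make $1/3$ a cut level, which is impossible for $K\geq4$. So $o\in U$. Let $U_o$ be the component of $U$ containing $o$. It is invariant under permutations. By Proposition~\ref{prop:rigid} and symmetry, $w$ agrees on $U_o$ with an affine map $w^*(\theta)=o+\lambda(\theta-o)$. By Lemma~\ref{lem:field}, the center has density $2\lambda$ on $U_o$, so $\lambda\geq0$.

Set $a=\inf_{U_o}\theta_1<1/3$ and define $D$ accordingly. Then $U_o\subset D$, and positivity of $w^*$ on $U_o$ gives $\lambda(1-3a)\leq1$.

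Let $z\in T^\circ$ be a boundary point of $U_o$ that also lies on the boundary of an open disc $B\subset U_o$. Note that $z\notin U$ and $w^*(z)\in W(z)$. We claim that, for some $m$,
\begin{equation}\label{eq:claim}
z_m=a,\quad\text{and $W(z)$ contains a point whose only zero coordinate is the $m$-th.}
\end{equation}

Suppose first that $w^*_m(z)=0$ for some $m$. Then $\lambda>0$ and $z_m=a$. The disc $B\subset D$ cannot touch a corner of $D$, so the other two coordinates of $z$ exceed $a$. The point $w^*(z)$ then satisfies \eqref{eq:claim}.

Suppose instead that $w^*(z)\in T^\circ$. The three vectors $V_m-w^*(z)$ positively span the plane, so one of them points strictly into $B$ from $z$. Say it is the one with $m=3$. For a fixed small $\varepsilon>0$ and all $\theta$ near $z$, the point $\theta+\varepsilon(V_3-w^*(\theta))$ lies in $B$. Its $3$-ray has direction $(1-\lambda\varepsilon)(w^*(\theta)-V_3)$. So every $\theta$ near $z$ lies on a $3$-ray parallel to $w^*(\theta)-V_3$.

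Choose $v\in W(z)\setminus T^\circ$. If $v=V_3$, the rays of $(z,v)$ have directions $V_3-V_1$ and $V_3-V_2$. One of them enters $B$, because $V_3-w^*(z)$ is a positive combination of the two. This contradicts \eqref{eq:parallel}. Hence $(z,v)$ has a $3$-ray, and by \eqref{eq:nocross} it is parallel to $w^*(z)-V_3$. It follows that $v_1,v_2>0$, and so $v_3=0$. The other two rays of $(z,v)$, together with $z$, cover $\{\theta\in T^\circ:\theta_3=z_3\}$. By \eqref{eq:parallel}, this segment misses $U$. Since $U_o$ is connected and $B$ contains points with $\theta_3>z_3$, we get $U_o\subset\{\theta_3>z_3\}$. Thus $z_3=a$, and \eqref{eq:claim} is proved.

If $U_o\neq D$, then $U_o$ has a boundary point in $D$. Take a point of $U_o$ very close to it, and the largest open disc in $U_o$ centered at that point. The disc touches the boundary of $U_o$ at a point of $D$, contrary to \eqref{eq:claim}. So $U_o=D$. Its area is $(1-3a)^2/2$, which gives \eqref{eq:central}. If $a>0$, apply \eqref{eq:claim} to the disc inscribed in $D$. By Lemma~\ref{lem:cut} and symmetry, $a$ is a cut level and $a\leq1/K$.
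\end{proof}

\section{Adding a fourth category}\label{sec:fourth}

We return to the whole simplex. The aim is to show that the triangular faces can fit together only if $\lambda=1/(1-3a)$.

\subsection{Separating hyperplanes}

The cells $A_k$ and $A_\ell$ are convex bodies with disjoint interiors. There is thus a non-zero affine function $f_{k\ell}$ on $\Delta$ that is non-negative on $A_k$ and non-positive on $A_\ell$. It vanishes at $b_{k\ell}$. It is positive at $V_k$: otherwise, being non-negative near $V_k$, it would be non-negative on $\Delta$ and zero on the body $A_\ell$. After scaling,
\begin{equation}\label{eq:sep0}
f_{k\ell}(\theta)=\theta_k+\sum_{m\neq k,\ell}q_m\theta_m-t_{k\ell}.
\end{equation}
If the face $\{k,\ell,m\}$ has a leg between $A_k$ and $A_\ell$, then $f_{k\ell}$ vanishes on it. So almost surely $q_m=p(t_{k\ell})$, by Lemma~\ref{lem:legs}(iii). When these legs are present for all $m$, we obtain
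\begin{equation}\label{eq:sep}
f_{k\ell}(\theta)=\theta_k+p_{k\ell}\,(1-\theta_k-\theta_\ell)-t_{k\ell},\qquad p_{k\ell}=p(t_{k\ell}),
\end{equation}
a function of $\theta_k$ and $\theta_\ell$ only.

\subsection{The case of a positive floor}

Let $B_k=\{t_{k\ell}<a\}$. By Proposition~\ref{prop:central}, up to null sets this event does not depend on $\ell\neq k$. The events $B_1,\ldots,B_K$ are disjoint, and each has probability $a$.

\begin{lem}\label{lem:positive}
Suppose that $a>0$. Then $\lambda=1/(1-3a)$, and the following hold almost surely. All legs are present. On $B_k$, the slopes $p_{k\ell}$ are zero and $t_{k\ell}$ does not depend on $\ell$. Outside $B_1\cup B_2\cup B_3$, the center of $T$ lies in $D$.
\end{lem}

\begin{proof}
On $B_k$, the cell $A_k$ contains $\{\theta_k\geq a\}$ by convexity. For a point $\theta$ with $\theta_k=a$, the event $\{\theta\in A_k\}$ thus contains $B_k$ and has the same probability. Outside $B_k$, the body $A_k$ therefore almost surely misses a countable dense subset of $\{\theta_k=a\}$. Since it is convex and contains a neighborhood of $V_k$,
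\begin{equation}\label{eq:above}
A_k\subset\{\theta_k\geq a\}\quad\text{almost surely outside }B_k .
\end{equation}

On $B_1$, \eqref{eq:above} shows that the center $c$ of $T$ has $c_2,c_3\geq a$, so both legs bounding $A_1$ in $T$ are present. Let $\theta=(s,h,1-s-h)\in T$ with $s,h\in(0,a)$. On $B_1$ this point is not in $A_2$, so it is in $A_1$ whenever $t_{13}<s+p_{13}h$. Hence
\[
\P(B_1\cap\{t_{13}<s+p_{13}h\})\leq s=\P(B_1\cap\{t_{13}<s\}).
\]
Letting $s$ range over the rationals in $(0,a)$ shows that $p_{13}=0$ almost surely on $B_1$. Likewise $p_{12}=0$, and \eqref{eq:slope} gives $t_{12}=c_1=t_{13}\in(0,a)$. Outside $B_1\cup B_2\cup B_3$, \eqref{eq:above} places $c$ in the closure of $D$. In every case $c\in T^\circ$. By exchangeability all legs are present, and \eqref{eq:sep} holds for all pairs.

Now suppose that none of $B_1,B_2,B_3$ occurs and that $c_3=a$. Almost surely $t_{31},t_{32}\neq a$, so \eqref{eq:slope} gives $p_{31},p_{32}>0$. Fix $0<\eta<\min(p_{31},p_{32})$. For small $\varepsilon>0$, the point
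\[
\theta=c+\varepsilon\,(-V_1-V_2-\eta V_3+(2+\eta)V_4)
\]
belongs to the face $\{1,2,3,4\}$. By \eqref{eq:sep}, $f_{31}(\theta)=\varepsilon(p_{31}-\eta p_{13})>0$, so $\theta\notin A_1$. Similarly $\theta\notin A_2$. Since $\theta_3<a$, \eqref{eq:above} gives $\theta\notin A_3$. Finally, $\theta_4$ is bounded below on $A_4$: by $a$ outside $B_4$, and by $t_{41}>0$ on $B_4$, where $f_{41}=\theta_4-t_{41}$. So $\theta\notin A_4$ for small $\varepsilon$. This contradicts regularity.

By symmetry, $c\in D$ almost surely outside $B_1\cup B_2\cup B_3$. On that union, $c\notin D$. Hence $\P(c\in D)=1-3a$, and \eqref{eq:central} gives the value of $\lambda$.
\end{proof}

\subsection{The case of a zero floor}

\begin{lem}\label{lem:zero}
If $a=0$, then $\lambda=1$. In particular $c\in D=T^\circ$ almost surely.
\end{lem}

\begin{proof}
Here $U=T^\circ$. By Proposition~\ref{prop:rigid}, the slope of a leg of type $3$ equals $w_1/(w_1+w_2)$ at each of its points. Letting the point tend to $b_{12}$, we can take
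\[
p(t)=\tfrac12+\kappa\,(t-\tfrac12),\qquad\kappa=3\lambda/(2+\lambda).
\]
Suppose that $\lambda<1$. Then $0\leq\kappa<1$ and $0<p(t)<1$.

We work within the face $\{1,2,3,4\}$. Say that the edge $\{k,\ell\}$ is \emph{touched by} $m$ if the center of the face $\{k,\ell,m\}$ is $b_{k\ell}$. In that case, \eqref{eq:slope} for the leg between $A_k$ and $A_m$ reads
\begin{equation}\label{eq:touch}
t_{km}=t_{k\ell}+p(t_{km})(1-t_{k\ell}).
\end{equation}
So $t_{km}>t_{k\ell}$, and $t_{k\ell}$ determines $t_{km}$ because $\kappa<1$.

By \eqref{eq:central}, $\P(c\notin T^\circ)=1-\lambda>0$. With positive probability, some edge at $V_1$ is therefore touched. Among the touched edges $\{1,\ell\}$, choose one with the largest $t_{1\ell}$. Relabel so that it is $\{1,2\}$, touched by $3$. Then $t_{13}>t_{12}$, so $\{1,3\}$ is not touched, and $f_{13}$ has the form \eqref{eq:sep} on our face. It vanishes at $b_{12}\in A_1\cap A_3$. On the face $\{1,2,4\}$ it is therefore equal to $(1-p_{13})(\theta_1-t_{12})$.

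The center $c'$ of $\{1,2,4\}$ belongs to $A_1$, so $c'_1\geq t_{12}$. If $c'_4>0$, then \eqref{eq:slope} gives $t_{12}=c'_1+p_{12}c'_4>t_{12}$, which is absurd. So $\{1,2\}$ is also touched by $4$. By \eqref{eq:touch}, $t_{14}=t_{13}>t_{12}$, and $\{1,4\}$ is not touched either.

Let $c''$ be the center of $\{1,3,4\}$. Equation \eqref{eq:slope} for the two legs bounding $A_1$, with $t_{13}=t_{14}$, gives $c''_3=c''_4$. We also have $t_{34}=c''_3+p(t_{34})c''_1$, whether or not $c''_1=0$. Thus $t_{34}-\frac12=\kappa c''_1(t_{34}-\frac12)$, and $t_{34}=\frac12$. But each $t_{k\ell}$ is uniform, so almost surely none of them equals $\frac12$. This contradiction shows that $\lambda=1$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm:main}}

In both cases, $w_k(\theta)=(\theta_k-a)/(1-3a)$ on $D$. Almost surely all legs are present, so \eqref{eq:sep} holds for every pair, with $f_{\ell k}=-f_{k\ell}$. The cell $A_k$ is contained in $\{\theta:f_{k\ell}(\theta)\geq0\text{ for all }\ell\neq k\}$. The interior of this polytope meets no other cell, and the cells cover $\Delta$. Hence $A_k$ is equal to it.

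The $3$-ray from $\theta\in D$ has slope $p=(\theta_1-a)/(\theta_1+\theta_2-2a)$, and its end has first coordinate $\theta_1+p\theta_3=a+(1-2a)p$. The rays that start at height $1/3$ thus reach every value in $(a,1-a)$. A leg with $t_{12}$ in this interval must have slope $(t_{12}-a)/(1-2a)$, since otherwise it would cross a ray with a nearby end. By exchangeability, almost surely,
\begin{equation}\label{eq:final}
f_{k\ell}(\theta)=p_{\ell k}(\theta_k-a)-p_{k\ell}(\theta_\ell-a),\quad 0<p_{k\ell}<1,\qquad\text{whenever }a<t_{k\ell}<1-a .
\end{equation}

Set $J=k$ on $B_k$, and $J=0$ if no $B_k$ occurs. If $J\neq0$, Lemma~\ref{lem:positive} gives $f_{J\ell}=\theta_J-S$ for all $\ell\neq J$, with a common $S\in(0,a)$. For distinct $k,\ell\neq J$, \eqref{eq:final} applies. For distinct $k,\ell,m\neq J$, Lemmas~\ref{lem:positive} and~\ref{lem:zero} show that the three coordinates of the center $c$ of $\{k,\ell,m\}$ exceed $a$. Since $f_{k\ell}(c)=0$, we have $p_{k\ell}/p_{\ell k}=(c_k-a)/(c_\ell-a)$, and so
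\[
\frac{p_{k\ell}}{p_{\ell k}}\cdot\frac{p_{\ell m}}{p_{m\ell}}\cdot\frac{p_{mk}}{p_{km}}=1 .
\]
There are therefore positive numbers $(E_k)_{k\neq J}$ with $p_{k\ell}/p_{\ell k}=E_k/E_\ell$. The inequality $f_{k\ell}\geq0$ becomes $(\theta_k-a)/E_k\geq(\theta_\ell-a)/E_\ell$. The cells have the form \eqref{eq:floor}, and Proposition~\ref{prop:floor} identifies the mechanism as $\mathcal{M}_a$. Thus (b) implies (c). \qed

\section{Consequences and examples}\label{sec:examples}

\subsection{Deleting categories}

If a category is known to have probability zero, Dempster's rule intersects the feasible sets with the corresponding face. A general recipe for Categorical data should give the same answer as if that category had never been listed. This is ensured if its mechanism for $K$ categories is the restriction of its mechanism for any larger number.

\begin{cor}\label{cor:unique}
Let $2\leq K\leq L$ and $L\geq4$. The restriction to $[K]$ of a convex, symmetric and sufficient mechanism with $L$ categories is $\mathcal{M}_a$ for some $a\leq1/L$. For every $K\geq2$, Dempster's mechanism is the only one that is such a restriction for arbitrarily large $L$.
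\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, the larger mechanism is a floor mechanism with $a\leq1/L$. On the face $[K]$, a proposal $J>K$ is always rejected, and a category beyond $K$ never wins the second stage. The restriction is thus the floor mechanism with the same $a$.

Under $\mathcal{M}_a$, the variable $t_{1\ell}$ equals $S$ if $J=1$, equals $1-S$ if $J=\ell$, and equals $a+(1-2a)E_1/(E_1+E_\ell)$ otherwise. For $K\geq3$ it follows that
\begin{equation}\label{eq:identify}
a=\P(t_{12}=t_{13}).
\end{equation}
So $a$ does not depend on $L$, and it must be zero. For $K=2$, \eqref{eq:mech} allows only one convex mechanism. Conversely, $\mathcal{M}_0$ is available for every $L$.
\end{proof}

By \eqref{eq:identify}, for $K\geq3$ different floors give different inferences already from one observation.

\subsection{Role of the assumptions}

Each of the first three examples below is defined for every $K$ and is preserved by restriction. They show that no requirement can be removed from the classification or from Corollary~\ref{cor:unique}.

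\paragraph{Without symmetry.} The inverse transform method has cells $A_k=\{\theta:\sum_{\ell<k}\theta_\ell\leq u\leq\sum_{\ell\leq k}\theta_\ell\}$, with $u$ uniform on $(0,1)$. It is convex. It is sufficient because the counts and the ranks of $u_1,\ldots,u_N$ determine the sequence. It has $t_{12}=t_{13}$, so it is not a floor mechanism.

\paragraph{Without sufficiency.} Apply the inverse transform method in a uniformly random order, drawn afresh for each observation. This is convex and symmetric. It has $\P(t_{12}=t_{13})=2/3$, so by \eqref{eq:identify} it is not a floor mechanism.

\paragraph{Without convexity.} Let $Z_1,\ldots,Z_K$ be independent standard log-Normal variables. For $y\in\Delta$, let $g_k(y)$ be the probability that $k$ maximizes $y_k/Z_k$. The map $g:\Delta\to\Delta$ is continuous and preserves supports, so it is onto. It is also injective. Indeed, if $y\neq y'$ have the same support, the set of maximizers of $y'_k/y_k$ on that support is strictly more likely to contain the winner under $y'$ than under $y$. The cells
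\[
A_k=g(\{y:y_k/Z_k\geq y_\ell/Z_\ell\text{ for all }\ell\})
\]
therefore define a symmetric mechanism. It is sufficient by the product argument in Proposition~\ref{prop:floor}. Since $\P(t_{12}=t_{13})=0$, the only floor mechanism it could equal is $\mathcal{M}_0$. But $(t_{12},t_{23},t_{31})$ fills the surface on which the three Normal quantiles sum to zero, whereas under $\mathcal{M}_0$ the three logits sum to zero.

\paragraph{Three categories.} For $K=3$, let $u$ be uniform on the \emph{perimeter} of $\Delta$, and let $A_k=\{\theta:\theta_k-u_k\geq\theta_\ell-u_\ell\text{ for all }\ell\}$. Put $\alpha=\theta_1-\theta_2$ and $\beta=\theta_1-\theta_3$. Conditional on $u$ lying on the side $u_1=0$, $u_2=0$ or $u_3=0$, the event $\{\theta\in A_1\}$ has probability $1-\alpha_--\beta_-$, $\alpha_+$ or $\beta_+$ respectively. The average is $(1+\alpha+\beta)/3=\theta_1$, so this is a convex and symmetric mechanism. Two feasible rearrangements would force a sum $\sum_i(u^i_{k_i}-u^i_{k_{i+1}})$ of independent atomless variables to vanish, so it is sufficient. Its center $u$ lies on the boundary, while the center of a floor mechanism is interior. Theorem~\ref{thm:main} therefore fails for $K=3$.

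\section{Discussion}\label{sec:discussion}

An analyst who asks for convexity, symmetry and sufficiency, and who wants a single recipe for all numbers of categories, has no choice of mechanism left to make. The uniform point in the simplex, and with it the polytopes sampled by \citet{jacob2021}, follow from these requirements. For a fixed $K\geq4$ the answer to the question of \citet{diaconis2021}, under the same three requirements, is that the construction can be varied in exactly one way, by a floor of at most $1/K$.

The result also clarifies what has to be given up to obtain different behavior. The Dirichlet model of \citet{lawrence2024} assigns to an observation $k$ a set of the form $\{\theta_k\geq u\}$, which is silent about the relative sizes of the other categories. As those authors point out, it does not arise from a sampling mechanism in the present sense. Under $\mathcal{M}_a$ with $K\geq4$, the feasible set of one observation has that form with probability $a$. No convex, symmetric and sufficient mechanism with $K\geq4$ can raise this probability above $1/K$.

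The scope of the theorem has limits. It does not cover structural equations that generate the vector of counts in one step, such as the second Binomial mechanism in Appendix A of \citet{jacob2021}. Convexity is required in the coordinates $\theta$, and other coordinates might lead to other families. We have not classified the case $K=3$, nor the mechanisms that satisfy only two of the requirements. Since condition (b) is the equality case of an inequality, it is also natural to ask whether a convex and symmetric mechanism that nearly satisfies it must be close to some $\mathcal{M}_a$.

\end{document}
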